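\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{bm,amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Fleet Size and Pure Nash Equilibria\\ in Single-Depot Ride Sharing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vehicles a ride sharing game of Iwase and Shiga can have before a pure Nash equilibrium (pNE) is no longer guaranteed. We consider $N\ge3$ players who choose paths in a common network with a common origin and destination. There are $M$ vehicles, each able to seat all players, and they follow the first-fit linear allocation with ties favoring larger groups. They start at one depot, where waiting is free and arriving later saves no walking cost. If $M\le N/2$, then for every network and all nonincreasing cost functions a pNE exists and can be computed in polynomial time. If $M>N/2$, the best guarantee is an approximate pNE whose factor is the golden ratio $\varphi=1.618\ldots$. A $\varphi$-approximate pNE always exists, while for each $\alpha<\varphi$ it is NP-hard to distinguish games with a pNE from games with no $\alpha$-approximate pNE. With two depots, no finite factor can be guaranteed.
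\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator of shared vehicles has to decide how large the fleet should be. A larger fleet is expensive, but it is usually expected to make matters simpler for the users, since fewer of them have to compete for a vehicle.

However, a small fleet also holds a group together. Suppose that one member of a group walks to a depot, takes a vehicle and collects the others. If there is no vehicle to spare, anyone who leaves the group has to walk. If there is one, he may drive off along a shortcut. The others follow him, and on the new route they find a more convenient place to board. The person who fetched the vehicles now drives alone for longer, and he may decide to stop fetching them.

The ride sharing games of Iwase and Shiga \cite{is} contain this effect, because their linear allocation divides the vehicles at a junction in proportion to the numbers of players leaving on each road. This study determines, for games with a common network and a single depot, the fleet size at which the effect starts to destroy equilibria and how far from equilibrium it can keep the players.

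\subsection{Related work}
\label{sec:related}

Iwase and Shiga \cite{is} introduced ride sharing games and showed that they may lack the \emph{finite improvement property} (FIP). They gave a sufficient condition for the FIP, and hence for a \emph{pure Nash equilibrium} (pNE). It requires a common action set, a single vehicle that seats everybody, and a disjoint set of ``necessary and sufficient'' paths, which is a condition on the players' preferences against all profiles of their opponents. They also gave two examples with two vehicles. Their companion paper \cite{is2} concerns signaling. Neither paper determines how the existence of a pNE depends on the fleet size. Later equilibrium models of shared travel include the formation of groups under cost sharing protocols \cite{fielbaum} and route choice among scheduled vehicles \cite{harks}. In these models the players do not divide a fleet by their choices of roads.

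If every player always had a vehicle and seats were ample, the game would be a congestion game \cite{rosenthal} with decreasing costs, as in network design \cite{adktwr}, and it would have a potential \cite{ms}. When a vehicle must be fetched, the driver and the passengers gain different amounts from traveling together. Such asymmetries are known to cause difficulties. Deciding whether a player-specific network congestion game has a pNE is NP-complete \cite{as}, and weighted network design games may have no pNE \cite{cr}. We borrow from Chen and Roughgarden \cite{cr} the idea of obtaining an approximate pNE by minimizing an approximate potential. Anshelevich and Sekar \cite{anse} obtained the golden ratio as an upper bound, with a lower bound of $\sqrt2$, for a different class of games with asymmetric gains from coordination.

The linear allocation is Hamilton's method of apportionment \cite{by}. Our hardness proof uses the standard encoding of 3SAT by paths avoiding forbidden pairs \cite{gmo}, in the form where all pairs straddle the middle of the graph \cite{kp,kovac}.

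\subsection{Our contributions and paper structure}
\label{sec:contribution}

We study \emph{depot games}. Their $N$ players choose among all paths between two vertices of a time-expanded network. Each of the $M$ vehicles can seat everybody. All vehicles start at one depot, where waiting is free and arriving later saves no walking cost. The allocation is first-fit linear, with ties favoring larger groups. Subject to this, the network and the nonincreasing cost functions are arbitrary.

Let $\alpha(N,M)$ be the least $\alpha\ge1$ such that every depot game with $N$ players and $M$ vehicles has an $\alpha$-approximate pNE. We prove that for all $N\ge3$ and $M\ge1$,
\begin{equation}
\alpha(N,M)=
\begin{cases}
1 & \text{if } M\le N/2,\\
\varphi=(1+\sqrt5)/2 & \text{if } M>N/2.
\end{cases}
\label{eq:main}
\end{equation}
In the first case a pNE can be computed in polynomial time. In the second case, deciding existence is NP-hard for every factor below $\varphi$. With one vehicle, in particular, deciding whether two players have a pNE is NP-hard, whereas three or more players always have one.

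Compared with the sufficient condition of \cite{is}, our existence theorem allows up to $N/2$ vehicles and needs no necessary or sufficient paths. In return it assumes the network structure and the depot condition. It does not yield the FIP, which we show can fail in depot games for all $N\ge2$ and $M\ge1$.

Section \ref{sec:model} defines the games. Section \ref{sec:result} states the theorems and proves the two existence results. Section \ref{sec:exam} constructs the games used for the negative results.

\section{The Models}
\label{sec:model}

\subsection{Ride sharing games}
\label{sec:rsg}

We recall the model of \cite{is}. Players $1,\ldots,N$, where $N\ge2$, and $M\ge1$ vehicles of seating capacity $w$ move on a directed graph $\mc{G}$ with a loop at every node. A strategy, or \emph{trip}, specifies a node for each time $1,\ldots,T$, with consecutive nodes joined by an edge. A player on edge $e$ pays $c_e(s)\ge0$, where $s$ is the number of players in his vehicle and $s=0$ means that he walks. His cost $c_i(\bm a)$ in a profile $\bm a$ is the sum of these payments. We have
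\[
c_e(0)\ge c_e(1)\ge\cdots\ge c_e(w).
\]

\begin{definition}[First-fit linear allocation]
Vehicles at a node without players stay there. Suppose that $m$ vehicles and $n\ge1$ players are at a node, and that $n_e$ of these players take edge $e$. Then $e$ receives $\lfloor mn_e/n\rfloor$ vehicles, and the remaining vehicles go, one each, to the edges with the largest fractional parts of $mn_e/n$. Ties favor the edge with more players, and then the edge with the lowest-numbered player. The players on an edge fill its vehicles one after another.
\end{definition}

Only the tie rule is added to the definition in \cite{is}. Note that all vehicles at an occupied node are assigned to edges used by players, so spare vehicles travel along empty. If $N\le w$, each of the $n_e$ players on $e$ pays $c_e(n_e)$ when $e$ receives a vehicle and $c_e(0)$ otherwise.

\begin{definition}[Approximate equilibrium]
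For $\alpha\ge1$, a profile $\bm a$ is an $\alpha$-pNE if $c_i(\bm a)\le\alpha\,c_i(b_i,\bm a_{-i})$ for every player $i$ and every strategy $b_i$. A pNE is a $1$-pNE.
\end{definition}

A game has the FIP if every sequence of strictly improving unilateral updates is finite \cite{ms}.

\subsection{Depot games}
\label{sec:depot}

Let $\mc{H}$ be the time-expanded graph formed by the permitted trips. Its \emph{vertices} are the pairs (node, time) that they visit, and its edges are the moves that they make. From now on, paths are paths in $\mc{H}$. We write $X[x,y]$ for a subpath and $XY$ for a concatenation.

For a path or edge set $X$, let $c^s(X)=\sum_{e\in X}c_e(s)$. Let $d^s(x,y)$ be the minimum of $c^s$ over paths from $x$ to $y$, or $\infty$ if there is none.

\begin{definition}[Depot game]
A ride sharing game is a depot game if the following hold.
\begin{itemize}
\item[H1:] The players have a common action set, which consists of all paths in $\mc{H}$ from a vertex $o$ to a vertex $z$.
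\item[H2:] $N\le w$.
\item[H3:] The allocation is first-fit linear.
\item[H4:] All vehicles start at one node, the depot, which some trip visits. If $\delta$ is the earliest depot vertex of $\mc{H}$, then every other depot vertex $\delta'$ can be reached from $\delta$ in $\mc{H}$ by waiting on a loop whose cost function is zero, and $d^0(o,\delta')\ge d^0(o,\delta)$.
\end{itemize}
\end{definition}

For a single depot, H4 is automatic if it can be visited at only one time, as in the signaling example of \cite{is} when the vehicle is present. H1 and H4 also hold on any graph when all walks of $T-1$ steps between two given nodes are permitted, one of them visits the depot, loops are free, and all other edges have the same walking cost. H1 allows compulsory stops at fixed times. It does not cover the examples of \cite{is} with two compulsory stops in free order.

We put
\[
W(x)=d^0(o,x),\qquad A(x)=W(\delta)+d^1(\delta,x).
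\]
These are the costs of reaching $x$ on foot and by driving alone. By H4, every depot vertex $\delta'$ has $W(\delta')=A(\delta')=W(\delta)$.

A path \emph{enters the depot} if it has an edge from a non-depot vertex to a depot vertex. For nonnegative edge lengths that vanish on the depot's loop, a shortest path from $\delta$ can be chosen so that it never enters the depot: replace everything before its last depot vertex by waiting. We fix a path $P_x$ from $o$ to $x$ with $c^0(P_x)=W(x)$. When $A(x)<\infty$, we also fix a path $Q_x$ from $\delta$ to $x$ that attains $d^1(\delta,x)$ and never enters the depot.

\section{Result}
\label{sec:result}

We begin with the negative result for large fleets.

\begin{theorem}
Fix $N\ge3$, $M>N/2$ and $1\le\alpha<\varphi$. There are depot games with $N$ players and $M$ vehicles that have no $\alpha$-pNE, and it is NP-hard to distinguish them from those that have a pNE. For $N=2$ and any $M\ge1$, the same holds with $\alpha=1$.
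\label{thm:hard}
\end{theorem}

\begin{proof}
The games are constructed and analyzed in Section \ref{sec:hard}.
\end{proof}

The threshold $N/2$ comes from the following property of the allocation.

\begin{lemma}
Suppose that $n$ players at a node with $m$ vehicles split into two groups.
\begin{itemize}
\item[(a)] If $m>n/2$, both groups receive a vehicle.
\item[(b)] A group of one receives no vehicle if $m<n/2$, or if $m=n/2$ and $n\ge3$.
\item[(c)] If $n=2$ and $m\ge1$, the lower-numbered player receives a vehicle.
\end{itemize}
\label{lem:split}
\end{lemma}

\begin{proof}
The two quotas $mn_e/n$ have an integer sum. Hence each is rounded to the nearest integer, and the tie rule decides when both fractional parts are $1/2$. Every quota is at least $m/n$, with equality for a group of one. The three statements follow.
\end{proof}

In the equilibria that we construct, either everybody walks or the players form a convoy.

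\begin{definition}[Route and convoy]
A route is a path from $\delta$ to $z$ that never enters the depot. For a vertex $u$ of a route $R$, the convoy $(R,u)$ is the profile in which player $1$, the driver, takes $P_\delta R$ and all other players, the passengers, take $P_uR[u,z]$. If $u=\delta$, all trips coincide and we count player $1$ as a passenger too. We put
\begin{align*}
p(R,u)&=W(u)+c^N(R[u,z]),\\
q(R,u)&=W(\delta)+c^1(R[\delta,u])+c^N(R[u,z]).
\end{align*}
\end{definition}

\begin{lemma}
Suppose that every vertex $y$ before $u$ on a route $R$ satisfies $c^N(R[y,u])\le d^1(y,u)$ and $p(R,y)>p(R,u)$. Then the convoy $(R,u)$ has the following properties.
\begin{itemize}
\item[(a)] $P_u$ meets $R$ only in $u$. If $u\ne\delta$, the passengers' trip has no depot vertex.
\item[(b)] The driver pays $q(R,u)$ and each passenger pays $p(R,u)$.
\item[(c)] If a passenger deviates, the first vertex $x$ at which he meets a vehicle lies on $R$, and he pays at least $W(x)$ to get there.
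\end{itemize}
\label{lem:convoy}
\end{lemma}

\begin{proof}
If $y\ne u$ lies on both $P_u$ and $R$, then
\[
W(u)=W(y)+c^0(P_u[y,u])\ge W(y)+d^1(y,u)\ge W(y)+c^N(R[y,u]).
\]
This gives $p(R,y)\le p(R,u)$, a contradiction. If $u\ne\delta$ and $P_u$ contains a depot vertex, H4 gives $W(u)\ge W(\delta)+d^1(\delta,u)$, and we get the same contradiction with $y=\delta$. In particular $u$ is then not a depot vertex, so $R[u,z]$ contains none. This proves (a).

By (a), the whole fleet follows $R$, with the driver alone up to $u$ and with everybody afterwards. This gives (b). When a passenger deviates, another player still takes $P_\delta R$. The fleet therefore follows $R$ until the deviator meets it, which happens at $z$ at the latest. He walks until then, which gives (c).
\end{proof}

We now show that a small fleet guarantees an exact equilibrium. The proof builds the shared part of the convoy backward from the destination.

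\begin{theorem}
Every depot game with $N\ge3$ and $M\le N/2$ has a pNE. Given $\mc{H}$ and the costs, one can be computed in polynomial time.
\label{thm:exact}
\end{theorem}

\begin{proof}
For a vertex $x$ on a path $X$ that ends at $z$, put
\[
\rho(x)=c^N(X[x,z]),\qquad f(x)=W(x)+\rho(x),\qquad g(x)=A(x)+\rho(x).
\]
These values depend only on $X[x,z]$. We use two facts.
\begin{itemize}
\item[(F1)] $f$ is nondecreasing along any part of $X$ that is a subpath of some $P_u$, and $g$ is nondecreasing along any part that is a subpath of some $Q_u$. Indeed, on an edge $e$ of such a part, $\rho$ falls by $c_e(N)$ while $W$ rises by $c_e(0)$ or $A$ rises by $c_e(1)$, respectively.
\item[(F2)] If $\delta'$ is a depot vertex of $X$, then $f(\delta')=g(\delta')$, and $g(\delta')\le g(y)$ for all earlier $y$ on $X$. This follows from $W(\delta')=A(\delta')=W(\delta)\le A(y)$.
\end{itemize}
Call a path $S$ from a vertex $u$ to $z$ \emph{good} if
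\begin{itemize}
\item[(i)] $S$ never enters the depot,
\item[(ii)] $u$ minimizes both $f$ and $g$ on $S$, and $g(u)\le W(z)$, and
\item[(iii)] every $y$ on $S$ minimizes at least one of $f$ and $g$ on $S[y,z]$.
\end{itemize}

\medskip\noindent\emph{Construction.}
Let $u$ be the last minimizer of $g$ on $P_z$. The case $g(u)>W(z)$ is treated at the end. Otherwise $S=P_z[u,z]$ is good by (F1) and (F2). As long as the first vertex $u$ of $S$ is not $\delta$, we apply the first applicable step below.
\begin{itemize}
\item[1.] Let $X=Q_uS$. If some vertex before $u$ has $f\le f(u)$, let $y$ minimize $f$ among the vertices before $u$, and replace $S$ by $X[y,z]$.
\item[2.] Let $X=P_uS$. If some vertex before $u$ has $g\le g(u)$, let $y$ be the last minimizer of $g$ among the vertices before $u$, and replace $S$ by $X[y,z]$.
\end{itemize}
In step 1, $y$ minimizes $f$ on the new path by its choice. By (F1) and (ii), each added vertex minimizes $g$ on the part of the path that starts there. So (ii) and (iii) are preserved. The same argument with $f$ and $g$ exchanged applies to step 2.

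Step 1 preserves (i) by the choice of $Q_u$. In step 2, $u$ is not a depot vertex, since otherwise $Q_u$ consists of waiting, $f(\delta)=f(u)$, and step 1 applies. By (F2), no vertex strictly between $y$ and $u$ is a depot vertex either. So step 2 also preserves (i).

Each step moves $u$ to an earlier time. After fewer than $T$ steps we have a good path $S$ such that $u=\delta$ or neither step applies. All this takes polynomial time.

Put $R=Q_uS$. Since $Q_u$ is shortest for $c^1$ and step 1 does not apply, Lemma \ref{lem:convoy} holds for $(R,u)$. The passengers pay $f(u)$ and the driver pays $g(u)$. The union $U$ of $P_u$, $Q_u$ and $S$ is a tree directed toward $z$, so $\rho$, $f$ and $g$ are well defined on it. Moreover,
\begin{equation}
u \text{ minimizes } f \text{ on } Q_uS \text{ and minimizes } g \text{ on } P_uS.
\label{eq:min}
\end{equation}
(If $u=\delta$, then $g=\infty$ before $u$.) We show that the convoy $(R,u)$ is a pNE.

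\medskip\noindent\emph{Shortcuts.}
Let $y$ and $x$ be vertices of $U$, with $x$ at a later time than $y$. We claim that
\begin{align}
d^0(y,x)&\ge\rho(y)-\rho(x), \label{eq:walk}\\
d^1(y,x)&\ge\rho(y)-\rho(x)\quad\text{if } y\in Q_u\setminus\{u\}. \label{eq:drive}
\end{align}
Since $W(x)\le W(y)+d^0(y,x)$, the bound on $d^0$ holds whenever $f(y)\le f(x)$. Since $A(x)\le A(y)+d^1(y,x)$ and $d^0\ge d^1$, both bounds hold whenever $g(y)$ is finite and $g(y)\le g(x)$. Note that $g$ is finite on $R$. By (F1) and \eqref{eq:min}, we have $f(y)\le f(x)$ if $y\in P_u$, and $g(y)\le g(x)$ if $y\in Q_u$. If $y\in S$, one of these holds by (iii). The claim follows.

\medskip\noindent\emph{A passenger deviates.}
Let $x\in R$ be the vertex given by Lemma \ref{lem:convoy}(c). From that time on, all other players are on $U$, and every vehicle is accompanied by a player. Cut the rest of the deviator's trip at its vertices in $U$. We show that a piece from $y$ to $y'$ costs him at least $\rho(y)-\rho(y')$.

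If the piece is an edge $e$ of $U$, he pays at least $c_e(N)=\rho(y)-\rho(y')$. On any other piece he is alone, and there are three cases.
\begin{itemize}
\item If $y\in Q_u\setminus\{u\}$, he pays at least $d^1(y,y')$, and \eqref{eq:drive} applies.
\item If $y\in S$, he leaves $N-1$ other players at a vertex with at most $N/2$ vehicles. By Lemma \ref{lem:split}(b) he receives none. He walks to $y'$, and \eqref{eq:walk} applies.
\item If $y\in P_u\setminus\{u\}$, he leaves $N-2$ other players. The driver is on $Q_u\setminus\{u\}$ at this time. Since $\delta$ he has met nobody except possibly the deviator, so he still has a vehicle by Lemma \ref{lem:split}(c). Hence there are at most $M-1<(N-1)/2$ vehicles at $y$. Again the deviator walks, and \eqref{eq:walk} applies.
\end{itemize}
His total cost is therefore at least $W(x)+\rho(x)=f(x)\ge f(u)$.

\medskip\noindent\emph{The driver deviates, where $u\ne\delta$.}
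All other players take $\Pi=P_uS$, which has no depot vertex. If he avoids the depot, nobody rides and he pays at least $W(z)\ge g(u)$.

Otherwise, let $x$ be his first vertex on $\Pi$ after his first visit to the depot. He pays at least $A(x)$ to reach $x$. Whenever he later leaves $\Pi$, he walks until he returns to it, by Lemma \ref{lem:split}(b). By \eqref{eq:walk}, the rest of his trip costs at least $\rho(x)$. His total cost is at least $g(x)\ge g(u)$.

\medskip\noindent\emph{The remaining case.}
Suppose that $g>W(z)$ everywhere on $P_z$, and let everybody take $P_z$. This path has no depot vertex, since such a vertex would have $g=f\le f(z)=W(z)$ by (F1) and (F2). So everybody pays $W(z)$. By (F1), inequality \eqref{eq:walk} holds on $P_z$. The argument for the driver, with $\Pi=P_z$, now applies to every player. Any deviation costs at least $W(z)$ or at least $g(x)$ for some $x\in P_z$, so this profile is a pNE.
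\end{proof}

With a large fleet, a player can leave the convoy in a vehicle, and \eqref{eq:walk} no longer bounds his cost. We instead minimize a function that charges the driver as if he drove alone and gives a reduced weight to the cost of one passenger. Let $\lambda=1/\varphi$, so that $1+\lambda=\varphi$.

\begin{definition}[Tight route]
A route $R$ is tight if $c^N(R[y,x])\le d^1(y,x)$ whenever $y$ precedes $x$ on $R$. For a vertex $u$ of a tight route $R$, put
\[
\Phi(R,u)=W(\delta)+c^1(R)+\lambda\,p(R,u),
\]
and let $\Phi^*$ be the minimum of $\Phi$ over all such pairs.
\end{definition}

The route $Q_z$ is tight, so $\Phi^*$ is defined. For an edge set $X$, we write $D(X)=c^1(X)-c^N(X)\ge0$ for the saving from sharing $X$.

\begin{lemma}
Let $S$ be a path from a vertex $u$ to $z$, let $p=W(u)+c^N(S)$, and let $B$ be an edge set that contains the edges of $S$. Give an edge $e$ the length $\omega(e)=c_e(N)$ if it belongs to $B$ or $P_u$, and $\omega(e)=c_e(1)$ otherwise. Let $\ell$ be $W(\delta)$ plus the $\omega$-distance from $\delta$ to $z$. Then at least one of the following holds.
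\begin{itemize}
\item[(a)] $\Phi^*\le\ell+D(B)+p$.
\item[(b)] $\Phi^*\le\varphi\ell+D(B)$, and some $\omega$-shortest path from $\delta$ to $z$ has no edge of $P_u$.
\end{itemize}
\label{lem:key}
\end{lemma}

\begin{proof}
Choose an $\omega$-shortest path $R'$ from $\delta$ to $z$ that is a route. It is tight, because its subpaths are $\omega$-shortest and $c_e(N)\le\omega(e)\le c_e(1)$. With $\Delta=D(R'\cap P_u)$, we have
\[
W(\delta)+c^1(R')\le\ell+D(B)+\Delta.
\]
If $R'$ has no edge of $P_u$, then $\Delta=0$. Since $p(R',\delta)\le\ell$, we get $\Phi(R',\delta)\le(1+\lambda)\ell+D(B)$, and (b) holds.

Otherwise, let $y$ be the tail of the first common edge of $R'$ and $P_u$. All common edges lie in $P_u[y,u]$, so
\[
W(u)=W(y)+c^0(P_u[y,u])\ge W(y)+c^N(P_u[y,u])+\Delta.
\]
The $\omega$-length of $R'[y,z]$ is at most that of $P_u[y,u]S$. Hence
\[
0\le p(R',y)\le W(y)+c^N(P_u[y,u])+c^N(S)\le p-\Delta.
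\]
It follows that $\Phi(R',y)\le\ell+D(B)+\Delta+\lambda(p-\Delta)\le\ell+D(B)+p$, which gives (a).
\end{proof}

\begin{theorem}
Every depot game, with any $N\ge2$ and $M\ge1$, has a $\varphi$-pNE.
\label{thm:golden}
\end{theorem}

\begin{proof}
We use the following observation throughout. On an edge that other players use, a deviator pays at least $c_e(N)$. On any other edge he pays at least $c_e(1)$.

\medskip\noindent\emph{Case 1: $\Phi^*>\varphi W(z)$.}
Let everybody take $P_z$. This path has no depot vertex, since otherwise $A(z)\le W(z)$ and $\Phi(Q_z,z)=A(z)+\lambda W(z)\le\varphi W(z)$. So everybody pays $W(z)$, and a deviation that avoids the depot gains nothing.

Apply Lemma \ref{lem:key} with $u=z$ and $B=\emptyset$, so that $p=W(z)$. A deviator who visits the depot walks until his first visit, so by H4 he pays at least $\ell$. Alternative (a) gives $\ell>\lambda W(z)$, and alternative (b) gives $\ell>W(z)$. Thus the profile is a $\varphi$-pNE.

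\medskip\noindent\emph{Case 2: $\Phi^*\le\varphi W(z)$.}
Let $(R,u)$ attain $\Phi^*$, with $u$ as early as possible on $R$. Then $u$ is the first minimizer of $p(R,\cdot)$. As $R$ is tight, Lemma \ref{lem:convoy} applies. Write $S=R[u,z]$, $p=p(R,u)$ and $q=q(R,u)$. We have $p\le p(R,\delta)\le q$ and
\begin{equation}
\Phi^*=q+D(S)+\lambda p=p(R,\delta)+D(R)+\lambda p.
\label{eq:phi}
\end{equation}

Suppose that $u\ne\delta$ and the driver deviates. If he avoids the depot, nobody rides and he pays at least $W(z)\ge\lambda\Phi^*\ge\lambda q$. Otherwise he pays at least the value $\ell$ of Lemma \ref{lem:key} for $B=S$. By \eqref{eq:phi}, alternative (a) gives $\ell\ge q-(1-\lambda)p\ge\lambda q$, and alternative (b) gives $\varphi\ell\ge q$. In every case he pays at least $\lambda q$.

For a passenger, apply Lemma \ref{lem:key} with $B=R$. We claim that now
\begin{equation}
\ell\ge p(R,\delta)-(1-\lambda)p.
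\label{eq:ell}
\end{equation}
Under alternative (a) this follows from \eqref{eq:phi}. Under alternative (b), take an $\omega$-shortest path with no edge of $P_u$ and cut it at its vertices on $R$. A piece from $y$ to $y'$ is either an edge of $R$ or has length at least $d^1(y,y')\ge c^N(R[y,y'])$. So $\ell\ge p(R,\delta)$, and \eqref{eq:ell} holds again.

Let the deviating passenger first meet a vehicle at $x\in R$, and let $X$ be the rest of his trip. From that time on, the other players use only edges of $R$ and $P_u$. So he pays at least $W(x)+\omega(X)$. Since $\ell\le W(\delta)+c^N(R[\delta,x])+\omega(X)$, we obtain
\[
W(x)+\omega(X)\ge p(R,x)+\ell-p(R,\delta)\ge p-(1-\lambda)p=\lambda p.
\]
Hence the convoy $(R,u)$ is a $\varphi$-pNE.
\end{proof}

Theorems \ref{thm:hard}, \ref{thm:exact} and \ref{thm:golden} together give \eqref{eq:main}.

The operator can move the threshold by changing the rounding. The proof of Theorem \ref{thm:golden} does not depend on how vehicles are divided among groups that separate, and the other two proofs depend on it only through Lemma \ref{lem:split}. Consider Jefferson's method \cite{by}, with the same tie rule. It gives the vehicles one at a time to the edge maximizing $n_e/(m_e+1)$, where $m_e$ counts those already given to $e$. A single player leaving $n-1\ge2$ others then receives nothing if $m\le n-1$, both groups in a two-way split receive a vehicle if $m\ge n$, and Lemma \ref{lem:split}(c) remains true. So for Jefferson's method and $N\ge4$, the same proofs give \eqref{eq:main} with $N-1$ in place of $N/2$.

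Finally, Theorem \ref{thm:exact} cannot be strengthened to the FIP, and H4 cannot be omitted from Theorem \ref{thm:exact} or \ref{thm:golden}.

\begin{theorem}
Let $N\ge2$.
\begin{itemize}
\item[(a)] For every $M\ge1$, some depot game with $N$ players and $M$ vehicles lacks the FIP.
\item[(b)] For every $\alpha\ge1$, some $N$-player game satisfying H1--H3 has no $\alpha$-pNE. It can be chosen to have two vehicles at different nodes, or one vehicle at a node where waiting is not permitted.
\end{itemize}
\label{thm:limits}
\end{theorem}

\begin{proof}
See Sections \ref{sec:cycle} and \ref{sec:two}.
\end{proof}

\section{Examples}
\label{sec:exam}

Each game below is described by an acyclic network of \emph{roads} from $o$ to $z$, and has $w=N$. To obtain $\mc{G}$, number the nodes in topological order and replace a road from node $i$ to node $j$ by a new path of $2(j-i)$ edges. The first edge carries the cost function of the road, and the other edges are free. All paths from $o$ to $z$ then have the same length $T-1$, and they form the action set. Each node is visited at only one time, so a game of this kind with a single depot is a depot game.

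\subsection{A case with too many vehicles}
\label{sec:hard}

Here we prove Theorem \ref{thm:hard} by reduction from 3SAT. Since $1\le\alpha<\varphi$, there is a rational $F$ with $\alpha-1<F<1/\alpha$. Choose a rational $\eps>0$ such that
\begin{equation}
\alpha(1+2\eps)<1+F,\qquad \alpha(F+2\eps)<1,\qquad 2\alpha\eps<F.
\label{eq:eps}
\end{equation}

The network has nodes $o,\delta,y,v,z$, and all vehicles start at $\delta$. Its roads and their costs are listed in Table \ref{tbl:cost}. A \emph{bypass} from $a$ to $b$ consists of a new node $x$ and roads $a\to x\to b$. It comes with a \emph{footpath} $o\to x$. There is one bypass from $v$ to $z$.

\begin{table}[ht]
\centering
\caption{Cost of each road when $s$ players are in the vehicle}
\label{tbl:cost}
\begin{tabular}{|l|c|c|c|}\hline
Road & $s=0$ & $0<s<N$ & $s=N$\\ \hline\hline
$o\to\delta$ & $F$ & $F$ & $F$\\ \hline
$\delta\to y$, $o\to y$, footpaths & $0$ & $0$ & $0$\\ \hline
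$y\to v$ & $1$ & $1$ & $0$\\ \hline
$v\to z$ & $2\eps$ & $2\eps$ & $2\eps$\\ \hline
first road of a bypass & $2$ & $\eps$ & $\eps$\\ \hline
second road of a bypass & $2$ & $0$ & $0$\\ \hline
bridge of the maze & $2$ & $2$ & $2\eps$\\ \hline
other maze roads & $2$ & $2$ & $0$\\ \hline
\end{tabular}
\end{table}

Given a 3SAT formula, we add a \emph{maze} from $y$ to $z$. It consists of the following parts in series.
\begin{itemize}
\item For each variable there are two parallel paths, one for each truth value.
\item Next comes a single road, the \emph{bridge}.
\item For each clause there are three parallel paths of two roads. Their middle nodes represent the literals of the clause.
\end{itemize}
For each literal node $b$, we put a separate internal node $a$ on the variable path that makes this literal false, and we add a bypass from $a$ to $b$. The roads of bypasses do not count as maze roads. The formula is satisfiable if and only if some path of maze roads from $y$ to $z$ contains at most one end of every bypass. Every trip through $y$ uses exactly one of the following: a bypass, the bridge, or the road $v\to z$.

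\medskip\noindent\emph{A satisfiable formula gives a pNE.}
Take a maze path that contains at most one end of every bypass. Let player 1 reach $y$ through $\delta$, let the others take $o\to y$, and let everybody follow this path. Player 1 pays $F+2\eps<1$ and the others pay $2\eps$.

A player who leaves the common path at or after $y$ pays at least $1$. Indeed, he either takes $y\to v$ or a maze road alone, or he takes a bypass to a literal node off the path and then takes a maze road alone. A player who takes a footpath finds no vehicle there and pays $2$. If player 1 avoids $\delta$, nobody rides and he pays at least $1$. If another player visits $\delta$, he pays at least $F>2\eps$. So no deviation is profitable.

\medskip\noindent\emph{An unsatisfiable formula gives no $\alpha$-pNE.}
Suppose that there is one. The trip $(o,y,v,z)$ never costs more than $1+2\eps$. By \eqref{eq:eps}, every player therefore pays less than $1+F$, which is less than $2$.

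Some player visits $\delta$. Otherwise nobody rides, so everybody must take $(o,y,v,z)$ and pay $1+2\eps$. A player could then switch to $(o,\delta,y,v,z)$ and pay $F+2\eps$, contrary to \eqref{eq:eps}.

A visitor of $\delta$ pays less than $1$ on the road by which he leaves $y$, so all $N$ players take this road, with all $M$ vehicles. Since nobody pays $2$, each player's cost after $y$ is $\eps$ if he uses a bypass and $2\eps$ otherwise. For the same reason the players never split in the maze. After $y$, they can split only at $v$.

Only one player visits $\delta$. If two did, one of them could take $o\to y$ instead without changing anything after $y$. His cost would fall from at least $F$ to at most $2\eps$, contrary to \eqref{eq:eps}. Call the other $N-1$ players passengers. Each of them pays $\eps$ or $2\eps$ in total.

Let $N\ge3$ and $M>N/2$. Suppose that some passenger uses no bypass. His trip contains both ends of a bypass, either because it passes through $v$ or because the formula is unsatisfiable. Let him switch to this bypass. At its start, all players and all vehicles are present and the players form at most two groups. So he rides, by Lemma \ref{lem:split}(a). If the bypass is in the maze, he rejoins all the others at its end and the rest of the trip is free. His cost falls from $2\eps$ to $\eps$, which is impossible since $\alpha<2$.

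Hence all passengers use a bypass, and it is the same one. Let one of them take its footpath instead and continue as before. Another passenger remains on the bypass. At its start, $N-1$ players with $M$ vehicles form at most two groups, so the bypass still receives a vehicle by Lemma \ref{lem:split}(a). The deviator boards at $x$. If the bypass is in the maze, all players are together from $x$ on. His cost falls from $\eps$ to $0$, a contradiction.

It remains to treat $N=2$ and $\alpha=1$, with any $M\ge1$. If neither player uses a bypass, player 1 can switch to one as above. He rides by Lemma \ref{lem:split}(c) and saves $\eps$. If exactly one player uses a bypass, they split at $v$, and the other saves $\eps$ by following him. If both use it, the passenger saves $\eps$ by taking the footpath.

The construction has polynomial size, so Theorem \ref{thm:hard} follows. The maze is needed only for NP-hardness. Without it, the same argument shows that the network on the six nodes $o,\delta,y,v,x,z$ has no $\alpha$-pNE.

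\subsection{A case with an improvement cycle}
\label{sec:cycle}

Take a two-player game with $M$ vehicles and no pNE from Section \ref{sec:hard}. It is finite, so it has a cycle of strictly improving updates. Add $N-2$ players and a separate free road from $o$ to $z$. Put $w=N$ and $c_e(s)=c_e(2)$ for $s>2$. While the new players stay on the new road, they affect neither the allocation nor the costs of players 1 and 2. The cycle therefore persists, which proves Theorem \ref{thm:limits}(a).

\subsection{A case with two depots}
\label{sec:two}

Let $K>\alpha$. The network consists of the path $(o,\delta_1,y,\delta_2,x,z)$ and the roads $o\to y$ and $o\to x$. One vehicle starts at $\delta_1$ and another at $\delta_2$. The road $o\to\delta_1$ costs $K$ and the road $o\to x$ costs $1$. The roads $y\to\delta_2$ and $x\to z$ cost $K^2$ on foot and $0$ in a vehicle. All other roads are free. There are three trips.
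\begin{itemize}
\item $X_1$ starts with $o\to\delta_1$. It costs $K$.
\item $X_2$ starts with $o\to y$. It costs $0$ if another player takes $X_1$, and $K^2$ otherwise.
\item $X_3$ starts with $o\to x$. It costs $1$ if another player takes $X_1$ or $X_2$, and $1+K^2$ otherwise.
\end{itemize}
If nobody takes $X_1$, some player pays at least $K^2$ and could pay $K$. So in an $\alpha$-pNE some player takes $X_1$. Every other player must then take $X_2$, which is his only trip of cost $0$. But now the first player can reduce his cost from $K$ to $1$ by taking $X_3$. Hence there is no $\alpha$-pNE.

For the version with one vehicle, identify $\delta_1$ and $\delta_2$ in $\mc{G}$, place the vehicle there, and keep the same three trips. The depot is now visited at two different times, and no trip waits there. The graph $\mc{H}$ and all the costs above are unchanged. This proves Theorem \ref{thm:limits}(b).

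\end{document}
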